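# The Tolerable Duration of Command Replay in High-Order Interconnected Systems, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how long anomalies that replay recorded control commands can last before no deterministic causal controller keeps an interconnected system bounded. The subsystems are integrator chains whose matched uncertainties and couplings obey global linear gain bounds. The replay lag is unrestricted. If the exposed subsystems have a common order $n$ and their gain matrix has spectral radius $\rho>0$, the critical scale is $T_0=1/\max\{\rho,n\rho^{1/n}\}$. On one known linear network of this class, anomalies lasting at most $88T_0$ defeat every stabilizing controller, however long the resting times are. Every duration below $T_0/216$ is tolerated by decentralized static linear feedback, with resting times proportional to the durations. For unequal orders, the same two bounds hold with $T_0$ given by a spectral radius equation, provided that the uncertainty may depend on past states and may include a bounded disturbance. For unit gains, the duration bound of Wang, Li, Parisini and Zhao decays at least exponentially in $n$ and cubically in the number of subsystems. As a condition for boundedness, it can be replaced by a bound of order $1/(n+\rho)$, and by none of larger order.

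## I. Introduction

A replay anomaly replaces the current data in a control loop by data recorded earlier. Resilience against it is usually expressed through two quantities: how long one anomaly may last, and how long the system must rest before the next. For a large system, one needs to know how these quantities depend on the number of subsystems, their orders and their couplings.

### A. A look at earlier work

Much of the literature on replay concerns modeling and detection [1], [2]. Sufficient conditions for stability are known for receding-horizon control with detected replays [3] and for fuzzy systems under frequency and duration constraints [4]. They parallel the conditions for denial of service in [5].

Huang, Zhao and Wang [6] gave a duration condition and a resting-time condition for an adaptive back-stepping loop. Wang, Li, Parisini and Zhao [7] extended this approach to $M$ uncertain interconnected subsystems, and their paper is our starting point. Their admissible duration decreases exponentially with the subsystem order and at least as fast as $M^{-3}$ (see Remark 4). Their resting time grows exponentially with the duration. They note that the duration condition is conservative and that knowledge of the anomalous subsystems should relax it. They do not ask how much of the loss is unavoidable.

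Impossibility results exist for neighboring problems. Middleton and Miller [8] bound the delay margin of linear time-invariant controllers. Trodden, Maestre and Ishii [9], [10] show when no controller can enforce constraints against an adversarial input. There the input sets are prescribed, and the analysis treats one eigenvalue or Jordan block at a time. Under replay, the controller itself supplies the adversary's inputs, and we show that the unstable modes act collectively. The sum of the unstable poles appears, as it does in the Bode integral [11].

Our test function adapts Newman's use of Blaschke products for exponential sums [12]. Spectral radius conditions for structured peak-gain uncertainty go back to Khammash and Pearson [13]. Our design draws on low-and-high gain feedback [14] and on the small-gain treatment of delays [15].

### B. Objectives and contributions

We seek the longest duration that any controller can tolerate, together with a controller that attains its order of magnitude. The results assume global linear gain bounds, replay of the commands with arbitrary lags, and deterministic causal controllers.

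- We define a duration $T_0$ from the orders and gains of the exposed subsystems. Decentralized linear feedback tolerates every duration below $T_0/216$, with resting times linear in the durations (Theorem 1).
- For a controllable single-input linear plant, duration $11/\Sigma$ defeats every stabilizing controller, for any resting time (Theorem 2). Here $\Sigma$ is the sum of the poles within $45^\circ$ of the positive real axis.
- No controller tolerates duration $88T_0$ over the network class (Theorem 3). For a common order, one known linear network shows this. For unequal orders, the proof uses uncertainty with memory and a bounded disturbance.

To our knowledge, the dependence of the tolerable replay duration on the subsystem orders has not been determined before. Section II formulates the problem and Section III presents the controller. Section IV proves the bounds and compares them with [7]. Section V gives examples, and Section VI concludes.

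**Notations:** $\rho(\cdot)$ is the spectral radius, $\|\cdot\|_1$ is the vector 1-norm, and $\jmath^2=-1$. Vector inequalities are componentwise. Let $G$ be a proper rational function without imaginary-axis poles. Then $G(\jmath\omega)-G(\infty)$ is the Fourier transform of an integrable kernel $g$, and we set
$$\|G\|_{\mathcal A}=|G(\infty)|+\int_{\mathbb R}|g(t)|\,dt .$$
Stable poles contribute to $g$ on $t>0$ and unstable poles on $t<0$. This norm is submultiplicative and invariant under positive rescaling of $s$. For stable $G$, it bounds both the peak-to-peak gain and $|G(s)|$ on $\operatorname{Re}s\ge0$.

## II. Assumptions and Problem Formulation

### A. Model description

Subsystem $i\in\mathcal M=\{1,\dots,M\}$ has state $x_i\in\mathbb R^{n_i}$ and dynamics
$$\dot x_{i,k}=x_{i,k+1}\quad(1\le k<n_i),\qquad \dot x_{i,n_i}=u_i+f_i. \tag{1}$$
The measurable signal $f_i$ collects the nominal dynamics, the uncertainty and the interconnection.

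**Assumption 1.** For a known nonnegative matrix $L$ and a constant $d\ge0$,
$$|f_i(t)|\le d+\sum_{j\in\mathcal M}L_{ij}\sup_{0\le s\le t}\|x_j(s)\|_1. \tag{2}$$

We call $f$ *memoryless* if (2) holds with $\|x_j(t)\|_1$ in place of the supremum.

**Remark 1.** In the notation of [7], $f_i=\alpha_i+\eta_i+\beta_i$. If Assumptions 1–4 of [7] hold globally, then $f$ is memoryless. One can take $L_{ii}=\mathbb L_{\alpha_i}+\bar\theta\mathbb L_{\pi_i}+\bar\lambda\mathbb L_{\Omega_i}$ and $L_{ij}=\mathbb L_{\beta_i}$ for each neighbor $j$. The constant $d$ accounts for the values at the origin.

### B. Network anomaly

Let $\mathcal B\subseteq\mathcal M$ be the nonempty set of subsystems exposed to anomalies. If nothing is known about it, take $\mathcal B=\mathcal M$.

Anomaly $h$ occupies $[t_h,t_h+t_{d,h})$ and is followed by the resting time $t_{r,h}=t_{h+1}-t_h-t_{d,h}$. Only finitely many anomalies start in any bounded interval. Each has an arbitrary lag $\tau_h\in(0,t_h]$ and affects an arbitrary set $\mathcal B_h\subseteq\mathcal B$. With $\bar u_i$ denoting the command of the controller,
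$$u_i(t)=\begin{cases}\bar u_i(t-\tau_h),& i\in\mathcal B_h,\ t\in[t_h,t_h+t_{d,h}),\\ \bar u_i(t),&\text{otherwise.}\end{cases} \tag{3}$$
This is the input law in [7, Eq. (25)]. The flag $J(t)$ equals $1$ during anomalies and $0$ otherwise.

A *controller* is a deterministic causal rule that yields a unique trajectory and locally integrable commands. Thus two scenarios that agree before time $t$ produce the same signals before $t$. The rule may be centralized, nonlinear, time-varying or adaptive, and it may be told of each anomaly as it occurs. A solution that cannot be continued for all time counts as unbounded. A controller for a given linear plant is *stabilizing* if it drives every initial state to zero in the absence of anomalies and disturbances.

**Remark 2.** Model (3) describes replay on the command channel. For local static feedback, it also describes replay on the sensor channel. Our impossibility results do not cover actuators that can reject stale commands, or controllers with trusted memory whose measurements alone are replayed.

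### C. Problem statement

Fix $d>0$. A duration $T$ is *tolerable* if some controller and some $R<\infty$ keep the state bounded for every initial state, every $f$ satisfying (2), and all anomalies with $t_{d,h}\le T$ and $t_{r,h}\ge R$. Let $T^*$ be the supremum of the tolerable durations.

Write $L_{\mathcal B}$ for the principal submatrix of $L$ indexed by $\mathcal B$, and define
$$\phi_i(T)=\max\{T,(n_iT)^{n_i}\},\qquad \Phi(T)=\operatorname{diag}(\phi_i(T))_{i\in\mathcal B},$$
$$T_0=\sup\{T>0:\rho(\Phi(T)L_{\mathcal B})<1\}. \tag{4}$$
The spectral radius in (4) is continuous and nondecreasing in $T$, and it tends to zero with $T$. Hence $T_0\in(0,\infty]$, and the spectral radius equals $1$ at $T_0$ whenever $T_0$ is finite. If $n_i=n$ on $\mathcal B$ and $\rho=\rho(L_{\mathcal B})>0$, then
$$T_0=\frac1{\max\{\rho,\ n\rho^{1/n}\}}. \tag{5}$$
Our objective is to bound $T^*$ above and below by absolute multiples of $T_0$.

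## III. Design of the Decentralized Controller

The following estimate does not depend on the degree of the filter. It is used both in the design and in the impossibility proof.

**Lemma 1.** *Let $\Lambda>0$ and $P(s)=s/(s+\Lambda)$. Let $Q$ be proper and rational without imaginary-axis poles, with $Q(\infty)=1$ and $|Q'(\jmath\omega)|\le\Lambda/\omega^2$ for $\omega\ne0$. Then*
$$\|P^2(Q-1)\|_{\mathcal A}\le2.2,\qquad \|P^2\|_{\mathcal A}\le2.3,\qquad \|P^2Q\|_{\mathcal A}\le4.5 .$$

**Proof:** Rescale so that $\Lambda=1$. Integration from infinity gives $|Q(\jmath\omega)-1|\le1/|\omega|$. Hence $F=P^2(Q-1)$ satisfies
$$|F(\jmath\omega)|\le\frac{|\omega|}{1+\omega^2},\qquad |F'(\jmath\omega)|\le\frac2{(1+\omega^2)^{3/2}}+\frac1{1+\omega^2}\le\frac3{1+\omega^2}.$$
For the kernel $g$ of $F$ and any $a>0$, the Cauchy–Schwarz inequality gives $(\int|g|)^2\le(\pi/a)\int(a^2+t^2)|g|^2$. Minimizing over $a$ and applying Plancherel's theorem yields the Carlson–Beurling inequality
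$$\|F\|_{\mathcal A}^4\le\int|F(\jmath\omega)|^2d\omega\int|F'(\jmath\omega)|^2d\omega\le\frac\pi2\cdot\frac{9\pi}2<2.2^4 .$$
The kernel of $P^2$ is $(t-2)e^{-t}$ on $t>0$, so $\|P^2\|_{\mathcal A}=2+2e^{-2}<2.3$. The last bound is the sum of the first two. $\square$

The design has two parameters, $S\in(0,T_0)$ and $\varepsilon\in(0,1)$.

*Step 1: Coordinates.* Use two high gains and make all the others low:
$$\gamma_{i,k}=\begin{cases}2/S,&k=1,2,\\ 2/(n_iS),&k\ge3.\end{cases}$$
Set $z_{i,1}=x_{i,1}$ and $z_{i,k+1}=\dot z_{i,k}+\gamma_{i,k}z_{i,k}$ for $k<n_i$. Then $z_i:=z_{i,n_i}$ is a linear function of $x_i$, namely
$$z_i=q_i(d/dt)x_{i,1},\qquad q_i(s)=\prod_{k<n_i}(s+\gamma_{i,k}).$$
By (1),
$$\dot z_i=u_i+f_i+g_i, \tag{6}$$
where $g_i$ is obtained by applying the polynomial $sq_i(s)-s^{n_i}$ in $d/dt$ to $x_{i,1}$.

*Step 2: Weights.* Since $S<T_0$, the vector $v=(I-L_{\mathcal B}\Phi(S))^{-1}\mathbf 1$ is positive and satisfies $L_{\mathcal B}\Phi(S)v=v-\mathbf 1$. Extend it by sufficiently small weights $v_j>0$ for $j\notin\mathcal B$. Then the numbers
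$$m_i=\frac1{v_i}\sum_{j\in\mathcal M}L_{ij}\phi_j(S)v_j$$
satisfy $m_i\le1$ for every $i\in\mathcal B$.

*Step 3: Control law.* Take
$$\bar u_i=-k_iz_i,\qquad k_i=\frac{36+18\max\{1,m_i\}}{\varepsilon S}. \tag{7}$$
In particular, $k_i=54/(\varepsilon S)$ on $\mathcal B$. The law needs neither communication nor parameter estimation.

**Lemma 2.** *Let $\bar z_i(t)=\sup_{0\le s\le t}|z_i(s)|$. For a constant $C_0$ depending only on the design,*
$$\|x_i(t)\|_1\le\frac{9\phi_i(S)}S\bar z_i(t)+C_0\|x_i(0)\|_1,\qquad |g_i(t)|\le\frac{18}S\bar z_i(t)+C_0\|x_i(0)\|_1 .$$
*If $z_i$ is bounded, the same bounds hold for the upper limits as $t\to\infty$, with $\limsup|z_i|$ in place of $\bar z_i$ and without the initial-state terms.*

**Proof:** Drop the index $i$. The polynomial $q$ is Hurwitz. Hence each $x_k$, and also $g$, is the output of a stable filter driven by $z$, plus an exponentially decaying term that is linear in $x(0)$. It suffices to bound these filters.

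Put $\Lambda=2/S$, $\mu=\Lambda/n$ and $E_k=\prod_{l\le k}s/(s+\gamma_l)$. We have $E_0=1$, $\|E_1\|_{\mathcal A}=2$ and $\|E_2\|_{\mathcal A}\le2.3$. For $3\le k<n$, we have $E_k=P^2Q$ with $Q=(s/(s+\mu))^{k-2}$. Since $|Q'(\jmath\omega)|\le n\mu/\omega^2$, Lemma 1 gives $\|E_k\|_{\mathcal A}\le4.5$.

The filter from $z$ to $x_k$ is $E_{k-1}\prod_{l=k}^{n-1}(s+\gamma_l)^{-1}$. As $\gamma_l\ge\mu$, the norms of these $n$ filters sum to at most
$$4.5\sum_{l=0}^{n-1}(nS/2)^l\le9\max\{1,(nS)^{n-1}\}\le9\phi(S)/S .$$

The filter from $z$ to $g$ is $s(1-E_{n-1})$. Because $s(E_{k-1}-E_k)=\gamma_kE_k$, it equals $\sum_{k=1}^{n-1}\gamma_kE_k$. Its norm is at most $2\Lambda+2.3\Lambda+4.5n\mu\le18/S$. $\square$

## IV. Resilience Quantification under Replay

### A. Durations that can be tolerated

**Theorem 1.** *Let Assumption 1 hold, let $\kappa>1$, and put $\varepsilon=(\kappa-1)/(\kappa+1)$. Let $0<T<\varepsilon^2T_0/216$, and use (7) with $216T/\varepsilon^2<S<T_0$. There is a constant $C$, independent of $f$, $d$, the initial state and the anomalies, such that*
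$$\sup_{t\ge0}\|x(t)\|_1\le C(\|x(0)\|_1+d)$$
*whenever $t_{d,h}\le T$ and $t_{r,h}\ge\kappa t_{d,h}$ for all $h$.*

*Suppose in addition that $f$ is memoryless, and that either there are finitely many anomalies or $t_h-\tau_h\to\infty$. Then $\limsup_{t\to\infty}\|x(t)\|_1\le Cd$.*

**Proof:** We first bound the weighted share of time taken by the anomalies, and then close a small-gain loop.

**Part 1: Share of the anomalies.** Fix $t$ and $k>0$. The weight $ke^{-k(t-s)}$ increases with $s$ and has integral at most one over $[0,t]$. In a completed cycle $[t_h,t_{h+1})$, the anomaly occupies an initial fraction of at most $1/(1+\kappa)$. It therefore carries at most that fraction of the weight of the cycle. The anomaly of the unfinished cycle carries weight at most $kT$. Thus
$$\int_0^tke^{-k(t-s)}J(s)\,ds\le\frac1{1+\kappa}+kT. \tag{8}$$

**Part 2: The interconnected system.** Put $Z(t)=\max_i\bar z_i(t)/(Sv_i)$, which is nondecreasing. By (6) and (7),
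$$\dot z_i=-k_iz_i+(f_i+g_i)+(u_i-\bar u_i).$$
Assumption 1 and Lemma 2 give
$$|f_i+g_i|\le(18+9m_i)v_iZ+C_1(\|x(0)\|_1+d)\le\tfrac\varepsilon2k_iSv_iZ+C_1(\|x(0)\|_1+d).$$
For $i\in\mathcal B$, (3) gives $|u_i-\bar u_i|\le2k_iSv_iZJ$. For $i\notin\mathcal B$, this difference vanishes. Variation of constants and (8) now yield
$$Z(t)\le\Gamma Z(t)+C_2(\|x(0)\|_1+d),$$
where
$$\Gamma=\frac\varepsilon2+\frac2{1+\kappa}+\frac{108T}{\varepsilon S}=1-\frac\varepsilon2+\frac{108T}{\varepsilon S}<1 .$$
This bounds $Z$, and Lemma 2 then bounds $x$.

For the last assertion, let $Z_\infty=\max_i\limsup_{t\to\infty}|z_i(t)|/(Sv_i)$, which is now known to be finite. The bound on $f$ involves only the present state, and the times from which commands are replayed tend to infinity. The same estimates, with the second part of Lemma 2, give $Z_\infty\le\Gamma Z_\infty+C_2d$. A further application of Lemma 2 completes the proof. $\square$

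### B. A limit set by the sum of the unstable poles

**Theorem 2.** *Consider $\dot x=Ax+b(u+\delta)$, where $(A,b)$ is real and controllable and the scalar input $u$ obeys (3). Let $\Sigma$ be the sum, with multiplicity, of the real parts of the eigenvalues satisfying $|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$. Assume $\Sigma>0$ and put $T=11/\Sigma$.*

*For every controller, every initial state and all $R,d>0$, the state can be made unbounded by anomalies of duration $T$, with resting times at least $R$, together with a disturbance $|\delta|\le d$ that vanishes outside the first anomaly. Only commands issued during normal operation are replayed.*

*If the controller is stabilizing, then $\delta=0$ suffices for all initial states outside a proper subspace.*

**Proof:** We construct an output that must more than double after any pause of length $T$ in the input. We then turn each replay into such a pause.

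**Part 1: The output.** We claim that there are $c$ with $c^\top b=1$, possibly complex, and $\vartheta\in(0,\frac12)$ with the following property. Every bounded solution of $\dot x=Ax+bu$ on $[0,\infty)$, with $u$ locally integrable and zero on $[0,T)$, satisfies
$$|c^\top x(0)|\le\vartheta\sup_{t\ge T}|c^\top x(t)|. \tag{9}$$
Put $\sigma=1/T$, and let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues in the sector.

*Case 1: some $|\lambda_l|\ge\sigma$.* Take a corresponding left eigenvector $c$. Controllability allows the normalization $c^\top b=1$. We have $c^\top x(T)=e^{\lambda_lT}c^\top x(0)$ and $T\operatorname{Re}\lambda_l\ge1/\sqrt2$. Thus (9) holds with $\vartheta=e^{-1/\sqrt2}<\frac12$.

*Case 2: all $|\lambda_l|<\sigma$.* After a spectral projection, we may assume that $\lambda_1,\dots,\lambda_m$ are all the eigenvalues of $A$. The projected pair is still controllable. Define
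$$Q(s)=\prod_{l=1}^m\frac{s+\bar\lambda_l}{s-\lambda_l}.$$
Each factor has modulus one on the imaginary axis. The sector condition gives $|\jmath\omega-\lambda_l|^2\ge\omega^2/2$, so
$$|Q'(\jmath\omega)|\le\sum_l\frac{2\operatorname{Re}\lambda_l}{|\jmath\omega-\lambda_l|^2}\le\frac{4\Sigma}{\omega^2}.$$
Lemma 1 with $\Lambda=4\Sigma=44\sigma$ shows that $F=P^2(Q-1)$ has $\|F\|_{\mathcal A}\le2.2$. On the other hand,
$$\ln|Q(\sigma)|=\sum_l\operatorname{artanh}\frac{2\sigma\operatorname{Re}\lambda_l}{\sigma^2+|\lambda_l|^2}\ge\sum_l\frac{\operatorname{Re}\lambda_l}\sigma=11 .$$
Hence $|F(\sigma)|\ge(e^{11}-1)/45^2>29.5$.

Split $F=F_{\rm u}+F_{\rm s}$ into its strictly proper unstable and stable parts. Their kernels lie on opposite half-lines, so both parts have norm at most $2.2$. In particular $|F_{\rm s}(\sigma)|\le2.2$, and so $|F_{\rm u}(\sigma)|>27.3$. The function $G=F_{\rm u}/F_{\rm u}(\sigma)$ therefore satisfies $G(\sigma)=1$ and $\|G\|_{\mathcal A}\le0.081$.

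The denominator of $G$ divides $\det(sI-A)$. By controllability, $G(s)=a^\top(sI-A)^{-1}b$ for some vector $a$. Set $c^\top=a^\top(\sigma I-A)^{-1}$. Then
$$c^\top b=1,\qquad \int_0^\infty|a^\top e^{-Ar}b|\,dr\le0.081. \tag{10}$$

For a bounded solution $x$, define the bounded function
$$w(t)=c^\top x(t)-\int_0^\infty e^{-\sigma r}a^\top x(t+r)\,dr .$$
Since $c^\top A=\sigma c^\top-a^\top$, it satisfies $\dot w=\sigma w+u$. Consequently $\tilde x=x-bw$ is a bounded solution of $\dot{\tilde x}=A\tilde x-(\sigma I-A)bw$. All eigenvalues of $A$ have positive real part, so
$$\tilde x(t)=\int_0^\infty e^{-Ar}(\sigma I-A)b\,w(t+r)\,dr .$$
Multiplying by $c^\top$ and using (10), we obtain
$$|c^\top x(t)-w(t)|\le0.081\,W,\qquad W=\sup_{t\ge0}|w(t)| .$$

If $u=0$ on $[0,T)$, then $w(t)=e^{\sigma t}w(0)$ on $[0,T]$. Hence $W=\sup_{t\ge T}|w(t)|$ and $|w(0)|\le e^{-1}W$. It follows that
$$|c^\top x(0)|\le(e^{-1}+0.081)W,\qquad \sup_{t\ge T}|c^\top x(t)|\ge0.919\,W .$$
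This proves (9) with $\vartheta=0.49$.

**Part 2: The anomalies.** We choose the anomalies inductively. Let $x^h$ be the trajectory when only the first $h$ of them occur. If some $x^h$ is unbounded, we are done, so assume otherwise. Put $\xi^h=c^\top x^h$, $\bar t_0=0$ and $\bar t_h=t_h+T$, and define
$$\Xi_h=\{\xi^l(t):0\le l\le h,\ t\ge\bar t_l\},\qquad D_h=\operatorname{diam}\Xi_h .$$

If $D_0>0$, set $h_0=0$ and $\delta=0$. This case applies to every stabilizing controller when $c^\top x(0)\ne0$.

If $D_0=0$, then $\xi^0$ is constant. Let the first anomaly start at $R+T$ and replay the interval $[0,T)$. The input $u$ during this anomaly does not depend on $\delta$, and $c^\top b=1$. Hence either $\delta=0$ or a short pulse of height $d$ at the end of the anomaly gives $\xi^1(\bar t_1)\ne\xi^0$. Then $D_1>0$, and we set $h_0=1$.

Let $\zeta=(\frac12-\vartheta)D_{h_0}/2$, and suppose that $h\ge h_0$ anomalies have been chosen. A bounded subset of $\mathbb C$ has a finite $\zeta$-net. We can therefore take $t_{h+1}\ge\bar t_h+R$ so large that every value $\xi^h(t)$ with $t\ge\bar t_h$ is within $\zeta$ of a value taken on $[\bar t_h,t_{h+1}-T]$. By induction, every point of $\Xi_h$ is then within $\zeta$ of the compact set
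$$K_h=\{\xi^l(s):0\le l\le h,\ \bar t_l\le s\le t_{l+1}-T\}.$$
Thus $\operatorname{diam}K_h\ge D_h-2\zeta$, and some $\xi^l(s)\in K_h$ satisfies
$$|\xi^h(t_{h+1})-\xi^l(s)|\ge D_h/2-\zeta .$$

Let anomaly $h+1$ replay the normal interval $[s,s+T)$. The difference
$$t\mapsto x^{h+1}(t_{h+1}+t)-x^l(s+t)$$
is a bounded solution of the plant whose input vanishes on $[0,T)$. For $t\ge T$, the outputs of both terms belong to $\Xi_{h+1}$. By causality, $\xi^{h+1}(t_{h+1})=\xi^h(t_{h+1})$. Inequality (9) therefore gives $D_h/2-\zeta\le\vartheta D_{h+1}$. Since $D_h\ge D_{h_0}$,
$$D_{h+1}\ge\frac{1+2\vartheta}{4\vartheta}D_h .$$
The factor exceeds one, so $\operatorname{diam}K_h\to\infty$. By causality, the output under the full anomaly sequence takes every value in every $K_h$. It is therefore unbounded. $\square$

**Remark 3.** Part 1 shows that, along bounded trajectories, many slow modes sharing one input imitate a single mode $\dot w=\sigma w+u$ with $\sigma=\Sigma/11$. This rate can be far larger than the modulus of every pole.

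### C. Durations that no controller can tolerate

**Theorem 3.** *Suppose $T_0<\infty$ and $d>0$. For every controller, every initial state and every $R>0$, there are an $f$ satisfying Assumption 1 and anomalies with $t_{d,h}\le88T_0$ and $t_{r,h}\ge R$ that make the state of (1) unbounded. Only commands issued during normal operation are replayed.*

*If the subsystems in $\mathcal B$ have a common order, then $f$ can be taken to be a fixed linear function of the present state, known to the controller, plus a disturbance confined to the first anomaly. If the controller is stabilizing for this linear network, the disturbance is unnecessary for all initial states outside a proper subspace.*

**Proof:** We treat a single chain first and then embed it in the network.

**Part 1: A single chain.** For an integer $\nu\ge1$, consider
$$y^{(\nu)}=(\nu T_0)^{-\nu}y+u+\delta. \tag{11}$$
Its poles are $re^{2\pi\jmath l/\nu}$ with $r=1/(\nu T_0)$. Those with $|l|\le\lfloor\nu/8\rfloor$ lie in the sector of Theorem 2, so
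$$\Sigma\ge r\big(1+\sqrt2\lfloor\nu/8\rfloor\big)\ge\frac{r\nu}8=\frac1{8T_0}.$$
Theorem 2 therefore applies to (11) with a duration of at most $88T_0$.

For each $i\in\mathcal B$, choose $\nu_i\in\{1,n_i\}$ such that $\phi_i(T_0)=(\nu_iT_0)^{\nu_i}$. Put $y_i=x_{i,n_i-\nu_i+1}$, so that $y_i^{(\nu_i)}=u_i+f_i$.

**Part 2: Common order.** Here all $\nu_i$ can be taken equal to one value $\nu$, and (4) gives $\rho(L_{\mathcal B})=(\nu T_0)^{-\nu}$. Set
$$f_i=\sum_{j\in\mathcal B}L_{ij}y_j+\delta\quad(i\in\mathcal B),\qquad f_i=0\quad(i\notin\mathcal B).$$
By the Perron–Frobenius theorem, $L_{\mathcal B}$ has a left eigenvector $p\ge0$ for its spectral radius, with $\sum_ip_i=1$. Then $y=\sum_ip_iy_i$ satisfies (11) with $u=\sum_ip_iu_i$. Replaying all commands in $\mathcal B$ with one lag replays this scalar input. Theorem 2 now gives all the assertions for a common order.

**Part 3: Unequal orders.** Write $\phi_i=\phi_i(T_0)$ and $X_j(t)=\sup_{s\le t}\|x_j(s)\|_1$. Suppose that a scenario satisfying (2) has been constructed up to time $t'$. Fix $i\in\mathcal B$ and put
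$$N_i=\frac d2+\sum_{j\in\mathcal B}L_{ij}X_j(t').$$
Consider continuations with $f_i=y_i/\phi_i+\delta$, $|\delta|\le d/2$, and $f_j=0$ for $j\ne i$. Their anomalies act on subsystem $i$ and respect the stated duration and resting time. Such a continuation satisfies (2) as long as $|y_i|\le\phi_iN_i$, and $y_i$ obeys (11).

If no such continuation ever reaches $|y_i|\ge\phi_iN_i$, then all of them satisfy (2). Theorem 2 supplies an unbounded one, and the proof is complete.

Otherwise, follow one until this level is first reached, which gives $X_i\ge\phi_iN_i$. Then set $f=0$, let any running anomaly finish, and wait for a time $R$.

Perform this step for every $i\in\mathcal B$ in turn, and repeat. Each $X_j$ is nondecreasing. Hence the vector $X^{(k)}=(X_i)_{i\in\mathcal B}$ after $k$ rounds satisfies
$$X^{(k+1)}\ge\Phi(T_0)\big(L_{\mathcal B}X^{(k)}+\tfrac d2\mathbf 1\big).$$
The matrix $\Phi(T_0)L_{\mathcal B}$ has spectral radius one, so it has a nonzero left eigenvector $p\ge0$ for the eigenvalue one. Each round increases $p^\top X^{(k)}$ by at least $\frac d2p^\top\Phi(T_0)\mathbf 1>0$. The state is therefore unbounded. $\square$

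**Corollary 1.** *Under Assumption 1 with $d>0$,*
$$\frac{T_0}{216}\le T^*\le88\,T_0 .$$
*If the subsystems in $\mathcal B$ have a common order, the same bounds hold when only memoryless $f$ are admitted.*

**Proof:** For $T<T_0/216$, apply Theorem 1 with $\kappa$ sufficiently large and $R=\kappa T$. The upper bound follows from Theorem 3. $\square$

**Remark 4 (the duration condition of [7]).** Let $n$ be the largest order. In the notation of [7, Eqs. (20)–(21)], the admissible duration is at most $w_3/w_1$. Moreover,
$$w_3\le\frac1{Mnw_2},\qquad w_1\ge w_2\ge c_m(\mathbb L_\alpha+M\mathbb L_\beta).$$
In the coordinates of [7], the last state of a subsystem of order $n$ is $e_1^\top H^{n-1}z$. Here $H$ is tridiagonal, with $-\gamma$ on the diagonal, $1$ above it and $-1$ below it. This matrix is normal, so Jensen's inequality gives $\|e_1^\top H^{n-1}\|_2^2\ge(1+\gamma^2)^{n-1}$. Since $\gamma>1$, we get $c_m^2\ge2^{n-1}/n$. The duration allowed in [7] is thus at most
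$$\frac{2^{1-n}}{M(\mathbb L_\alpha+M\mathbb L_\beta)^2}. \tag{12}$$

Theorem 1 of [7] asserts convergence under its duration condition alone. Some restriction on the lags is needed for this. On a linear plant, replaying one window with nonzero integral infinitely often is incompatible with $x\to0$, as integration of the last equation of (1) shows.

**Remark 5 (the resting-time condition of [7]).** Theorem 2 of [7] asserts boundedness for any duration if the resting time is long enough. With unrestricted lags, this cannot hold. Take the linear network of Theorem 3 with $\mathcal B=\mathcal M$ and no modeling uncertainty. The controller of [7] is stabilizing for it, and so is defeated for every resting time.

The estimate [7, Eq. (96)] assumes that the recorded state lies in the chosen compact set. Data recorded during recovery from an earlier anomaly need not satisfy this.

## V. Examples

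### A. A slow plant with a short tolerance

For $y^{(n)}=y+u$, the system matrix is a cyclic permutation and every pole has modulus one. Over a time $88/n$, free motions grow in Euclidean norm by at most $e^{88/n}$, which tends to one. Nevertheless, replays of at most this length defeat every stabilizing controller, however rarely they occur.

### B. Networks with unit gains

Let $\mathcal B=\mathcal M$, $n_i=n$, $L_{ii}=1$ and $L_{ij}\in\{0,1\}$. Then $\rho\ge1$ and $n\le n\rho^{1/n}\le n+\rho$. By (5),
$$\frac1{n+\rho}\le T_0\le\frac2{n+\rho}.$$

| Interconnection | Duration allowed in [7], by (12) | Optimal duration $T^*$ |
|---|---|---|
| Path or ring | at most $2^{1-n}M^{-3}$ | $\Theta(1/n)$ |
| Complete graph | at most $2^{1-n}M^{-3}$ | $\Theta(1/(n+M))$ |

If only a known set of $m$ subsystems of the complete graph is exposed, then $T^*=\Theta(1/(n+m))$. This quantifies the benefit anticipated in [7, Remark 3].

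### C. A ring with unequal orders

Consider a directed ring with unit gains, no self-gains and $\mathcal B=\mathcal M$. Let one subsystem have order $n$ and the other $M-1$ have order one. Equation (4) becomes $T_0^{M-1}\max\{T_0,(nT_0)^n\}=1$. For the uncertainty class (2), which allows memory, we obtain
$$T^*=\Theta\big(n^{-n/(n+M-1)}\big).$$
The tolerance is of order $1/n$ for fixed $M$ and of order $1/\sqrt n$ for $M=n+1$. As $n\to\infty$, it stays bounded away from zero exactly when $M$ is at least of order $n\ln n$.

## VI. Conclusions

For interconnected integrator chains with global linear gain bounds, one spectral radius equation determines the tolerable duration of command replay up to absolute constants. The exponential loss in the order and the cubic loss in the network size found in [7] can both be avoided by decentralized linear feedback. For a common order $n$ and fixed gains with $\rho>0$, a loss of order $1/n$ remains. No deterministic causal controller removes it, whatever the resting time.

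The constants $216$ and $88$ have not been optimized. It also remains open whether (4) gives the right scale for unequal orders when the uncertainty is memoryless.
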